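# Exact Likelihoods in Cross-Fitted Semi-Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a scalar parameter defined by a bounded linear estimating function whose nuisance component is estimated by cross-fitting. We show that this semi-parametric problem contains an exact one-parameter exponential family. Replacing observations one at a time by size-biased draws from a small reserve produces a path of samples. Given the path, the position of the original sample has a known law, which depends on the data-generating distribution only through the targeted parameter. For scores that are unbiased at every nuisance value, as in randomized trials, this holds at every sample size, for every learning algorithm and every cross-fitting design. The resulting intervals have exactly nominal coverage, and the likelihood retains to first order all the information in the estimating equation. For other scores, asymptotic validity of $K$-fold cross-fitting needs only a bias condition, and the nuisance estimator need not converge. When it does converge, the posterior agrees asymptotically with the Bayesian bootstrap. We give a partially linear example in which the bootstrap fails and the new posterior has the correct variance.

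## 1 Introduction

Let $O_1,\dots,O_N$ be independent with common law $P$, and write $Pf=\int f\,dP$. A scalar targeted parameter $\theta_0$ and a nuisance parameter $h_0\in\mathcal H$ are linked by $Pm(\cdot;\theta_0,h_0)=0$, where

$$
m(o;\theta,h)=b(o;h)-\theta\,a(o;h),\qquad c\le a,b\le 1, \tag{1}
$$

for a known $c\in(0,1)$. In particular $\theta_0\in[c,1/c]$. Any linear score with known bounds and with $a$ positive and bounded away from zero can be put in this form: replace $(b,\theta)$ by $(b+Ca,\theta+C)$ and rescale. Some restriction on the tails is necessary for finite-sample inference, even about a mean (Bahadur and Savage, 1956).

A moment restriction does not come with a likelihood for $\theta_0$. Bayesian analyses therefore use a substitute, such as empirical likelihood (Lazar, 2003; Schennach, 2005) or the Bayesian bootstrap (Rubin, 1981). Sabbagh and Stephens (2026) combine the latter with cross-fitting (Chernozhukov et al., 2018). They estimate $h_0$ on one half of the data, solve the Dirichlet-weighted estimating equation on the other half, exchange the halves and average. They prove a Bayesian/frequentist duality: the posterior and the sampling distribution have the same Normal limit, without Donsker conditions.

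That duality is asymptotic, and it requires the nuisance estimator to converge. The second requirement has a real cause. Each fold trains the score evaluated on the others, so the folds are dependent, and a bootstrap with fixed nuisance estimates does not see this dependence.

We show that the moment restriction supplies an exact conditional likelihood, and that this likelihood accounts for the dependence. We set aside a number of observations of order slightly larger than $\sqrt N$. We use them to embed the remaining sample at a random position $J$ in a path of samples $D_0,\dots,D_L$. Suppose the score is unbiased at every nuisance value. Then

$$
\Pr(J=j\mid\text{path})\ \propto\ \frac{\theta_0^{\,j}}{R_1\cdots R_j},
$$

where each $R_j$ is a computable statistic, essentially the cross-fitted estimate on $D_j$. Nothing else about $P$ appears, and nothing is assumed about the learning algorithm. This has the following consequences.

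- There is an exactly uniform pivot for $\theta_0$, under $K$-fold, leave-one-out or replicated cross-fitting (Theorem 2).
- For every learner, the expected Fisher information of the likelihood is to first order at least the Godambe information of the cross-fitted equation. The interval shrinks at the rate of the estimator's actual error (Theorem 3).
- For scores that are only approximately unbiased, the interval is asymptotically valid without convergence of the nuisance estimator (Theorem 4).
- Prior times likelihood satisfies a Bernstein–von Mises theorem with the true sampling variance. This covers consistent learners, and also learners for which the bootstrap is invalid (Theorem 5).

We are not aware of an earlier exact likelihood that is asymptotically efficient even for the mean of an arbitrary bounded variable.

The construction borrows three ideas. Hiding the data at a random position in a Markov chain is the serial method of Besag and Clifford (1989); see also Neal (1994). Their chain is stationary under the null hypothesis, whereas ours drifts and does not depend on the hypothesized $\theta$. The comparison of forward and reverse path laws is in the manner of Crooks (1998). For constant $a$, our elementary move is the size-bias coupling of Stein's method (Goldstein and Rinott, 1996).

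Section 2 reviews what is known. Section 3 gives the construction and the results, and Section 4 applies them to the partially linear model. Proofs are in the appendices.

## 2 Bootstrap validity when the nuisance estimator converges

Write $m_0=m(\cdot;\theta_0,h_0)$ and $\kappa=Pa(\cdot;h_0)$. For the score (1), the known result is as follows.

**Theorem 1** (Sabbagh and Stephens, 2026). *Suppose that the nuisance estimates lie in sets $H_N$ such that, uniformly in $h\in H_N$,*

$$
Pa(\cdot;h)\to\kappa,\qquad P\{m(\cdot;\theta_0,h)-m_0\}^2\to0,\qquad \sqrt N\,Pm(\cdot;\theta_0,h)\to0. \tag{2}
$$

*Let $\hat\theta_{CF}$ be the two-fold cross-fitted estimator and $\hat\theta_{BB}$ its Bayesian bootstrap version. Then $\sqrt N(\hat\theta_{CF}-\theta_0)$, and $\sqrt N(\hat\theta_{BB}-\hat\theta_{CF})$ given the data, both converge in distribution to $\mathcal N(0,Pm_0^2/\kappa^2)$.*

They derive the last condition in (2) from Neyman orthogonality and a rate condition. Lin and Han (2026) prove a corresponding result for non-linear scores and general exchangeable weights. Fava (2025) treats replicated splits, assuming that the fitted model converges to some limit.

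Without convergence, the usual variance estimator can be too large or too small (Wu, Miles and Antonelli, 2026). Fava (2026) obtains a central limit theorem and asymptotically valid intervals under a locality condition. Sequential training avoids the dependence altogether (Luedtke and van der Laan, 2016), but it changes the estimator, since each score is trained only on earlier observations.

Finite-sample intervals are available for bounded means, where they can be asymptotically efficient (Romano and Wolf, 2000; Ming et al., 2026), and for randomized experiments (Sandoval et al., 2026). These results give lower bounds on coverage. They do not give an exact sampling law or a likelihood.

## 3 Exact validity with an arbitrary nuisance estimator

### 3.1 Orthogonality and cross-fitting

**Definition 1.** The score is *globally orthogonal* if $Pm(\cdot;\theta_0,h)=0$ for every $h\in\mathcal H$.

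This holds trivially when there is no nuisance parameter. It holds for the augmented inverse probability weighted score and for the partialling-out score when the propensity score is known, with $h$ the outcome regression. The observations may be otherwise arbitrary.

**Definition 2.** A *cross-fitting rule* assigns to each sample $D=(o_1,\dots,o_n)$ and each position $i$ two functions $a_i,b_i$ of a single observation, with values in $[c,1]$. These functions may depend in any jointly measurable way on the entries of $D$ other than $o_i$.

Ordinarily $a_i=a(\cdot;\hat h_{-i})$ and $b_i=b(\cdot;\hat h_{-i})$, where $\hat h_{-i}$ is trained without position $i$. They may also be averages of such functions over replicate splits. Partitions and random seeds are drawn beforehand and held fixed. The rule is *$K$-fold* if the positions are partitioned into $K$ folds, and $(a_i,b_i)$ is common to a fold and depends only on the other folds.

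Put

$$
\bar a(D)=\frac1n\sum_{i=1}^n a_i(o_i),\qquad \bar b(D)=\frac1n\sum_{i=1}^n b_i(o_i),\qquad \hat\theta(D)=\frac{\bar b(D)}{\bar a(D)}.
$$

Thus $\hat\theta$ solves the pooled cross-fitted equation. We also write

$$
m_i=b_i-\theta_0a_i,\qquad \bar m=\bar b-\theta_0\bar a,\qquad \theta_i=\frac{Pb_i}{Pa_i}\in[c,1/c].
$$

The rule is *unbiased* if $\theta_i=\theta_0$ for all $i$ and $D$. Every ordinary rule based on a globally orthogonal score is unbiased. Unless stated otherwise, expectations of functions of $D$ are under $D\sim P^n$.

### 3.2 Sample-splitting with size-biased replacement

We use two random moves on samples.

- **Up move.** Choose position $i$ with probability proportional to $a_i(o_i)$. Replace $o_i$ by a draw from $b_i\,dP/Pb_i$.
- **Down move.** Choose position $i$ with probability proportional to $b_i(o_i)$. Replace $o_i$ by a draw from $a_i\,dP/Pa_i$.

Neither move requires knowledge of $P$ or $\theta_0$. To draw from $b_i\,dP/Pb_i$, take unused observations $o$ from a reserve until one is accepted, accepting each with probability $b_i(o)$. A move uses at most $1/c$ reserve observations on average. Until Section 3.5 we suppose that the reserve supplies as many observations as are needed.

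Let $U$ and $V$ be the kernels of the up and down moves, with the chosen position recorded.

**Proposition 1.** *For every cross-fitting rule, as measures in $(D,i,D')$,*

$$
\theta_i\,\bar a(D)\,P^n(dD)\,U(D;i,dD')=\bar b(D')\,P^n(dD')\,V(D';i,dD). \tag{3}
$$

Fix $L\ge1$ and draw $J$ uniformly from $\{0,\dots,L\}$, independently of the data. Let $D_J=(O_1,\dots,O_n)$ be the *working sample*. Generate $D_{J+1},\dots,D_L$ from it by successive up moves, and $D_{J-1},\dots,D_0$ by successive down moves. The *path* $\mathcal D$ consists of $D_0,\dots,D_L$ and the positions changed between neighbouring samples. It does not record $J$ or the rejected observations.

For $\theta>0$, and with $\xi$ an independent uniform variable on $(0,1)$, define

$$
R_j=\frac{\bar b(D_j)}{\bar a(D_{j-1})},\qquad
p_\theta(j)=\frac{\theta^j/(R_1\cdots R_j)}{\sum_{k=0}^L\theta^k/(R_1\cdots R_k)},\qquad
F(\theta)=\sum_{j<J}p_\theta(j)+\xi\,p_\theta(J). \tag{4}
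$$

The function $F$ is continuous and decreasing, so

$$
\mathcal C=\{\theta>0:\ \alpha/2\le F(\theta)\le1-\alpha/2\}
$$

is an interval. For a prior density $\pi$, the *conditional posterior* has density proportional to $\pi(\theta)p_\theta(J)$.

The case $n=1$, $a\equiv1$ shows why $P$ drops out. The path is then a sequence of independent observations whose law changes after time $J$ from $P$ to $b\,dP/\theta_0$. Locating the change point requires only the ratio of these two laws, which is $b/\theta_0$.

### 3.3 Finite-sample results

**Theorem 2.** *Let $n$, $L$ and $P$ be arbitrary.*

1. *For every unbiased cross-fitting rule,*
$$
\Pr(J=j\mid\mathcal D)=p_{\theta_0}(j),\qquad j=0,\dots,L.
$$
*Consequently $F(\theta_0)$ is uniform on $(0,1)$ and independent of $\mathcal D$, and $\Pr(\theta_0\in\mathcal C\mid\mathcal D)=1-\alpha$.*

2. *If instead $|\log(\theta_i/\theta_0)|\le\beta_0$ for all $i$ and $D$, then $\{\theta e^s:\theta\in\mathcal C,\ |s|\le\beta_0\}$ covers $\theta_0$ with probability at least $1-\alpha$.*

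Thus $\theta\mapsto p_\theta(J)$ is a conditional likelihood, in the same sense as in conditional logistic regression. It is an exponential family with natural parameter $\log\theta$, and $1-F$ is an exact confidence distribution.

The next theorem shows that little is lost by conditioning. Let

$$
v^2=\frac{E\bar m^2}{(E\bar a)^2},\qquad \mathcal I=\frac{\mathrm{Var}(J\mid\mathcal D)}{\theta_0^2},\qquad \varrho=\sup\{|\theta-\theta_0|:\theta\in\mathcal C\cap[c,1/c]\},
$$

with $\sup\emptyset=0$. Here $v^{-2}$ is the Godambe information of the cross-fitted equation, including all covariances between folds, and $\mathcal I$ is the Fisher information of $p_\theta$ at $\theta_0$.

**Theorem 3.** *For every unbiased cross-fitting rule the following hold.*

1. *For every integer $r$ with $1\le r\le(L+1)/2$,*
$$
(E\mathcal I)^{1/2}\ \ge\ \frac{1-r/(L+1)}{v+1/(c^2r)}.
$$
*In particular, $\liminf v^2E\mathcal I\ge1$ along any sequence of problems with $c$ fixed and $Lv\to\infty$.*

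2. *For every $x>0$,*
$$
\Pr(\varrho>x)\le\frac{2}{c^2\alpha x}\left(E|\hat\theta-\theta_0|+\frac2{L+1}\right).
$$

**Notes:**

1. Neither theorem requires the learner to be consistent, stable or symmetric, or $\hat\theta$ to have a limiting distribution.
2. When $v$ is of order $n^{-1/2}$, the condition $Lv\to\infty$ says that $L/\sqrt n\to\infty$. The reserve can then be a vanishing fraction of the data.
3. Theorem 2 also gives exact tests for a globally orthogonal scalar score that is not linear. If $|m|\le M$, take $a\equiv1/2$ and $b=1/2+m(\cdot;\theta,h)/(4M)$ at the hypothesized $\theta$, and test that the ratio $Pb/Pa$ equals one.

### 3.4 Large-sample results

We now allow biased rules, which arise when the propensity score is estimated. The law $P$ and the rule may depend on $n$, while $c$, $\theta_0$ and $K$ are fixed. Put

$$
T(D)=\log\frac{\hat\theta(D)}{\theta_0},\qquad \beta(D)=\frac1n\sum_{i=1}^n\Big|\log\frac{\theta_i}{\theta_0}\Big|.
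$$

**Assumption 1.** $\sqrt n\,E\beta\to0$.

**Assumption 2.** There are a constant $\tau>0$ and functions $S=S_n(D)$ with the following properties.

(a) $\sqrt n\,T=O_P(1)$, $\ \sqrt n\,E|T-S|\to0$ and $\mathrm{Var}(\bar a)\to0$.

(b) If $\Delta^+$ and $\Delta^-$ are the changes in $S$ caused by one up move and one down move from $D$, then
$$
E\big|\,nE(\Delta^\pm\mid D)\mp\tau\,\big|\to0,\qquad n^{3/2}E(\Delta^\pm)^2\to0 .
$$

Under Assumption 2 we write $\Sigma=\theta_0^2\tau$.

**Notes:**

1. Since $|\log(\theta_i/\theta_0)|\le|Pm_i|/c^2$, Assumption 1 follows from the last condition in (2). It also follows if the estimates belong to $H_N$ only with probability $1-o(N^{-1/2})$. For a doubly robust score it is enough that the product of the two root mean squared errors is $o(n^{-1/2})$.
2. Assumption 2 says that the estimate moves along the path at an asymptotically constant speed. It is needed only for Normal limits. The next proposition verifies it in two settings.

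**Proposition 2.** *Assumption 2 holds in each of the following cases.*

1. *(Consistent learners.) The law $P$ is fixed, $Pm_0^2>0$, the rule is $K$-fold and Assumption 1 holds. Moreover $E|Pa_i-\kappa|\to0$ and $EP(m_i-m_0)^2\to0$ in every fold. Then $\Sigma=Pm_0^2/\kappa^2$.*

2. *(Stratified learners.) The rule is unbiased, and the sample space is partitioned into countably many strata, each of probability at most $C/n$. The values $a_i(o)$ and $b_i(o)$ depend on $D$ only through the entries lying in the stratum of $o$ and their positions. Finally $nv^2$ has a positive finite limit. Then $\Sigma=\lim nv^2$.*

The learner in the second case is arbitrary within strata and need not converge. The use of locality here is in the spirit of Fava (2026).

The first large-sample theorem keeps only the bias condition from (2).

**Theorem 4.** *Let the rule be $K$-fold, or an average of $K$-fold rules, and let Assumption 1 hold. If $L/\sqrt n$ is bounded away from zero and infinity, then $\Pr(\theta_0\in\mathcal C)\to1-\alpha$ and $\varrho=O_P(n^{-1/2})$.*

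In the second, $\hat\theta$ is evaluated on the working sample, and $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Let $\pi$ be continuous and positive at $\theta_0$, with $\theta\pi(\theta)$ bounded. There is a sequence $\ell_n\to\infty$ such that the following hold whenever $L/\sqrt n\to\infty$ and $L\le\ell_n\sqrt n$.*

1. *$\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $\mathcal N(0,\Sigma)$.*
2. *The end points of $\mathcal C$ are $\hat\theta\pm z\sqrt{\Sigma/n}+o_P(n^{-1/2})$.*
3. *The conditional posterior of $\sqrt n(\theta-\hat\theta)$ converges to $\mathcal N(0,\Sigma)$ in total variation, in probability.*

Appendix B removes the upper restriction on $L$ by one further conditioning, which preserves exactness. Under (2), with $n/N\to1$, the conditional posterior has the same limit as the Bayesian bootstrap. It is therefore semi-parametrically efficient whenever $m_0/\kappa$ is the efficient influence function. No variance estimate is required.

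### 3.5 Algorithm

**Algorithm 1.** *Exact conditional inference from $N$ observations.*

1. Choose $L$ and put $n=N-\lceil2L/c\rceil\ge1$. Use the first $n$ observations as the working sample and the rest as the reserve.
2. Draw $J$ and $\xi$, and let $D_J$ be the working sample.
3. Starting from $D_J$, make $L-J$ up moves and $J$ down moves, refitting the learner after each.
4. Compute (4), and report $\mathcal C$ and the conditional posterior. If the reserve runs out, report the interval $[c,1/c]$.

**Proposition 3.** *For every unbiased rule, the interval reported by Algorithm 1 has coverage between $1-\alpha$ and $1-\alpha+e^{-L/4}$. If $a_i\equiv1$, then given the path and given that the reserve did not run out, $J$ has the law proportional to*

$$
p_{\theta_0}(j)\,\Pr\{\mathrm{Bin}(N-n-j,\theta_0)\ge L-j\}.
$$

For means and for treatment effects in randomized trials, where $a$ is constant, the likelihood can thus be made exact at a fixed total sample size.

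## 4 Example: the partially linear model

Let $X$ be uniform on $d$ strata, let $Z$ be a fair coin, and let

$$
Y=\gamma(Z-\tfrac12)+\zeta .
$$

Here $\zeta$ is bounded with mean zero and variance $s^2$, the variables $X,Z,\zeta$ are independent, and $\gamma\ne0$ is the treatment effect. We use the partialling-out score

$$
\{Y-h(X)-\gamma(Z-\tfrac12)\}(Z-\tfrac12).
$$

It is globally orthogonal, with $a=1/4$. The shift and rescaling that lead to (1) do not affect the variances below.

Use two equal folds, with $n/(2d)\to\lambda\in(0,\infty)$. Let $\hat h(x)$ be the mean response in stratum $x$ of the other fold, or zero if that stratum is empty. At the true $\gamma$, the score of observation $i$ is $(Z_i-\frac12)\{\zeta_i-\hat h(X_i)\}$. Its second moment, divided by $a^2$, converges to

$$
\Sigma_{BB}=4s^2+(4s^2+\gamma^2)\eta_\lambda,\qquad \eta_\lambda=\sum_{k\ge1}\frac{e^{-\lambda}\lambda^k}{k\cdot k!}.
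$$

The empirical first and second moments concentrate, by the Efron–Stein bound used in Appendix A.5. Write the Dirichlet weights as normalized exponentials and apply Lindeberg's theorem. The Bayesian bootstrap with independent weights in the two folds is then asymptotically Normal with variance $\Sigma_{BB}/n$.

Now condition on the covariates. Two scores are uncorrelated unless they belong to the same stratum and to different folds. If that stratum contains $n_1$ and $n_2$ observations from the two folds, their covariance is $\gamma^2/(16n_1n_2)$. Summing over pairs and strata gives

$$
\Sigma=\lim nv^2=\Sigma_{BB}+\gamma^2\frac{(1-e^{-\lambda})^2}{\lambda}.
$$

Proposition 2(2) and Theorem 5 apply. The bootstrap interval therefore has limiting coverage $2\Phi(z\sqrt{\Sigma_{BB}/\Sigma})-1$, which is below $1-\alpha$. For $s=0$ and large $\lambda$, the ratio $\Sigma/\Sigma_{BB}$ approaches $2$, and the coverage of a 95% interval approaches $0.834$.

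The interval $\mathcal C$ has coverage $1-\alpha$ at every $n$, and the conditional posterior has the correct limiting variance $\Sigma$. The procedure treats the learner as a black box and makes no use of its stratified form.

## 5 Conclusion

An unbiased cross-fitted estimating equation determines an exact exponential family for its targeted parameter, with no first-order loss of information. Convergence of the nuisance estimator is not needed for validity. Its role is to make the frozen-nuisance bootstrap correct and to bring the variance down to the oracle value.

The method has costs. It is randomized, although the randomization vanishes to first order under Theorem 5. It needs $L+1$ evaluations of the cross-fitted estimator, and the reserve can be substantial at moderate $N$ when $c$ is small. We have not studied its numerical performance. The exactly calibrated object is $1-F$; credible intervals from the conditional posterior are shown to be calibrated only asymptotically. Efficient joint likelihoods for vector parameters are not treated here.

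## Appendix A Technical Details

### A.1 The exact likelihood

*Proof of Proposition 1.* Fix $i$. The samples $D$ and $D'$ agree outside position $i$, so they have the same functions $a_i$ and $b_i$. Let $o$ and $o'$ be their entries at position $i$. Take $P^{n+1}$ as reference measure for $o$, $o'$ and the $n-1$ common entries. Then $P^n(dD)U(D;i,dD')$ and $P^n(dD')V(D';i,dD)$ have the respective densities

$$
\frac{a_i(o)}{n\bar a(D)}\cdot\frac{b_i(o')}{Pb_i}
\qquad\text{and}\qquad
\frac{b_i(o')}{n\bar b(D')}\cdot\frac{a_i(o)}{Pa_i}.
$$

Since $\theta_i=Pb_i/Pa_i$, this is (3). ∎

*Proof of Theorem 2.* After each acceptance, the unused reserve is i.i.d. and independent of the past. The successive moves therefore have the kernels $U$ and $V$. Let $i_l$ be the position changed between $D_{l-1}$ and $D_l$, and let $\theta_{(l)}$ be the value of $\theta_{i_l}$ common to these two samples. Given $J=j$, the path has law

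$$
Q_j=P^n(dD_j)\prod_{l\le j}V(D_l;i_l,dD_{l-1})\prod_{l>j}U(D_{l-1};i_l,dD_l).
$$

The laws $Q_j$ and $Q_{j-1}$ differ only in the distribution of $(D_{j-1},i_j,D_j)$. By (3), $dQ_j/dQ_{j-1}=\theta_{(j)}/R_j$. As $J$ is uniform, Bayes' formula gives, for every rule,

$$
p^*(j):=\Pr(J=j\mid\mathcal D)\ \propto\ \prod_{l=1}^j\frac{\theta_{(l)}}{R_l}. \tag{5}
$$

The randomized probability integral transform $F^*=\sum_{j<J}p^*(j)+\xi p^*(J)$ is uniform given $\mathcal D$. For an unbiased rule $p^*=p_{\theta_0}$, which proves part 1.

In part 2, the ratio $p_{\theta_0e^{\beta_0}}(j)/p^*(j)$ is non-decreasing in $j$, and $p_{\theta_0e^{-\beta_0}}(j)/p^*(j)$ is non-increasing. Likelihood ratio order implies stochastic order, so

$$
F(\theta_0e^{\beta_0})\le F^*\le F(\theta_0e^{-\beta_0}).
$$

By continuity, $F^*=F(\theta_0e^s)$ for some $|s|\le\beta_0$. The enlarged interval thus covers $\theta_0$ whenever $\alpha/2\le F^*\le1-\alpha/2$. ∎

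*Proof of Proposition 3.* Couple the algorithm with its version having an unlimited reserve. Each reserve observation is accepted with conditional probability at least $c$. By Chernoff's bound, the reserve runs out with probability at most

$$
\Pr\{\mathrm{Bin}(\lceil2L/c\rceil,c)<L\}\le e^{-L/4}.
$$

On that event the reported interval covers $\theta_0$, and otherwise it equals $\mathcal C$. This proves the first claim.

If $a_i\equiv1$, a down move uses exactly one observation. An up move uses a geometric number with success probability $Pb_i=\theta_0$, independently of the accepted value and of the past. Given $J=j$, completion is therefore independent of the path and has the stated binomial probability. Bayes' formula gives the second claim. ∎

### A.2 Information and length

*Proof of Theorem 3.* Write $p=p_{\theta_0}$. Put $f_j=p(j)\bar b(D_j)$ for $0\le j\le L$, and $f_{L+1}=\theta_0p(L)\bar a(D_L)$. By (4), for $0\le j\le L$,

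$$
f_{j+1}=\theta_0\,p(j)\,\bar a(D_j),\qquad f_j-f_{j+1}=p(j)\,\bar m(D_j). \tag{6}
$$

We shall use that $p$ is the law of $J$ given $\mathcal D$, and that $D_J\sim P^n$ is independent of $J$.

*Part 1.* Let $\mu=E(J\mid\mathcal D)$, and put

$$
\chi(j)=\min\{1,\ j/r,\ (L+1-j)/r\},\qquad g(j)=\chi(j)(j-\mu).
$$

Since $g(0)=g(L+1)=0$, summation by parts in (6) gives

$$
E[\bar m(D_J)g(J)]=\theta_0E[\bar a(D_J)\{g(J+1)-g(J)\}].
$$

Now $g(j+1)-g(j)=\chi(j+1)+(j-\mu)\{\chi(j+1)-\chi(j)\}$ and $E\chi(J+1)=1-r/(L+1)$. Hence

$$
\theta_0\Big(1-\frac r{L+1}\Big)E\bar a
=E\Big[(J-\mu)\Big\{\bar m(D_J)\chi(J)-\theta_0\bar a(D_J)\big(\chi(J+1)-\chi(J)\big)\Big\}\Big].
$$

By the Cauchy–Schwarz inequality, the right side is at most $\theta_0(E\mathcal I)^{1/2}\{(E\bar m^2)^{1/2}+\theta_0/r\}$. Divide by $\theta_0E\bar a$ and use $\theta_0/E\bar a\le c^{-2}$. For the limit, choose $r$ with $rv\to\infty$ and $r/L\to0$.

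*Part 2.* Let $p_{\max}=\max_jp(j)$. By (6),

$$
2c\,p_{\max}\le2\max_jf_j\le f_0+f_{L+1}+\sum_jp(j)|\bar m(D_j)|.
$$

Since $E\bar m=0$, we have $Ef_0=Ef_{L+1}=E\bar b/(L+1)$. Also $|\bar m|\le|\hat\theta-\theta_0|$. Therefore

$$
Ep_{\max}\le\frac1{2c}\Big(E|\hat\theta-\theta_0|+\frac2{L+1}\Big). \tag{7}
$$

Put $u=F(\theta_0)$. For $w=\theta/\theta_0>1$,

$$
F(\theta)\le\frac{F(\theta)}{1-F(\theta)}
=\frac{\sum_{j<J}p(j)w^{j-J}+\xi p(J)}{\sum_{j>J}p(j)w^{j-J}+(1-\xi)p(J)}
\le\frac{p_{\max}}{(1-1/w)(1-u)}.
$$

Similarly $1-F(\theta)\le p_{\max}/\{(1-w)u\}$ for $w<1$. On $\mathcal C$, both $F$ and $1-F$ are at least $\alpha/2$. It follows that

$$
\varrho\le\frac{2p_{\max}}{c\,\alpha\min(u,1-u)}. \tag{8}
$$

This inequality holds for every rule. For an unbiased rule, $u$ is uniform and independent of $p_{\max}$. Hence $\Pr(\varrho>x)\le4Ep_{\max}/(c\alpha x)$, and (7) finishes the proof. ∎

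### A.3 Behaviour along the path

The assumptions concern i.i.d. samples, whereas the samples along the path are not i.i.d. We use (3) to transfer the assumptions to them.

Let $D^{(0)}$ be the working sample. Let $D^{(l)}$ be the result of $l$ up moves if $l>0$, and of $-l$ down moves if $l<0$. This two-sided chain is independent of $J$, and $D_{J+l}=D^{(l)}$. Put $T_l=T(D^{(l)})$. For $l\neq0$, let $\epsilon_l=\log(\theta_i/\theta_0)$ at the move that produced $D^{(l)}$, and let $\epsilon_0=0$. Define

$$
\begin{aligned}
q_l&=\rho_l\exp\Big(-\sum_{k=1}^lT_k\Big),&\rho_l&=\frac{\bar a(D^{(0)})}{\bar a(D^{(l)})}&&(l\ge0),\\
q_l&=\rho_l\exp\Big(\sum_{k=l}^{-1}T_k\Big),&\rho_l&=\frac{\bar b(D^{(0)})}{\bar b(D^{(l)})}&&(l<0).
\end{aligned}
$$

Then $c\le\rho_l\le1/c$, and $q_l=p_{\theta_0}(J+l)/p_{\theta_0}(J)$ for $-J\le l\le L-J$. Comparing (4) with (5), and using that both are probability vectors, we get

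$$
\max_j\Big|\log\frac{p^*(j)}{p_{\theta_0}(j)}\Big|\le\sum_{|l|\le L}|\epsilon_l|. \tag{9}
$$

**Proposition A.** *Let Assumption 1 hold. Fix $\ell>0$ and put $n_\ell=\lfloor\ell\sqrt n\rfloor$. All sums and maxima in this statement are over $|l|\le n_\ell$.*

1. *For the rules of Theorem 4, $\sum|\epsilon_l|=o_P(1)$ and $\max|\log q_l|=O_P(1)$.*
2. *Under Assumption 2,*
$$
\sum|\epsilon_l|+\frac1{\sqrt n}\sum|\rho_l-1|+\max\Big|\log\frac{q_l}{\rho_l}+lT_0+\frac{\tau l^2}{2n}\Big|=o_P(1). \tag{10}
$$

*Proof.* Exchanging $a$ and $b$ exchanges the two moves and sends $(\theta_0,T,S)$ to $(1/\theta_0,-T,-S)$. The hypotheses are preserved. In particular, Assumption 2(a) gives $\mathrm{Var}(\bar b)\to0$, because $\bar b=\theta_0\bar ae^T$ is bounded. It is therefore enough to treat $l\ge0$.

Let $\mathcal F_l$ be generated by the chain up to step $l$, and put $y_l=\sum_{k=1}^l(T_k-\epsilon_k)$. Then

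$$
\rho_le^{-y_l}=\prod_{k=1}^l\frac{\theta_0e^{\epsilon_k}\,\bar a(D^{(k-1)})}{\bar b(D^{(k)})}.
$$

By (3) and induction on $l$, every measurable $G\ge0$ satisfies

$$
E\big[\rho_le^{-y_l}G(D^{(l)})\big]=EG. \tag{11}
$$

Fix $M>0$ and let $\sigma=\min\{l:y_l>M\}$. The increments of $y_l$ are at most $2\log(1/c)$, so $\rho_le^{-y_l}\ge c^3e^{-M}$ for $l\le\sigma$. Thus

$$
E\big[G(D^{(l)})\,1\{l\le\sigma\}\big]\le c^{-3}e^MEG. \tag{12}
$$

Each position is chosen with probability at most $1/(cn)$, so $E(|\epsilon_k|\mid\mathcal F_{k-1})\le\beta(D^{(k-1)})/c$. The event $\{k\le\sigma\}$ belongs to $\mathcal F_{k-1}$. Assumption 1 and (12) now give, for each fixed $M$,

$$
\sum_{k\le\sigma\wedge n_\ell}\{|\epsilon_k|+\beta(D^{(k)})\}=o_P(1). \tag{13}
$$

In both parts we shall remove the stopping by showing that

$$
\lim_{M\to\infty}\limsup_n\Pr(\sigma\le n_\ell)=0. \tag{14}
$$

*Part 1.* Put

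$$
W(D)=\frac1{c^2\sqrt n}\Big|\sum_i\{m_i(o_i)-Pm_i\}\Big|.
$$

We have $|T|\le|\bar m|/c^2$ and $|Pm_i|\le|\log(\theta_i/\theta_0)|/c$. Hence $|T|\le W/\sqrt n+c^{-3}\beta$.

Given the other folds, the terms of $W$ from one fold are independent, centred and bounded. Hoeffding's lemma in each fold, followed by Jensen's inequality over folds, gives $Ee^W\le C_1$ for a constant $C_1=C_1(c,K)$. Another application of Jensen's inequality gives the same bound for an average of rules.

Let $W_k=W(D^{(k)})$ and $\Xi=n^{-1/2}\sum_{k=1}^{n_\ell}e^{W_k-y_k}$. By (11), $E\Xi\le\ell C_1/c$, a bound that does not involve $M$. Put $\tilde y_l=\sum_{k=1}^l(|T_k|+|\epsilon_k|)$, so that $\tilde y_l\ge|y_l|$. Since $W_k\le y_k+e^{W_k-y_k}$, (13) gives

$$
\tilde y_l\le\frac1{\sqrt n}\sum_{k=1}^l\tilde y_k+\Xi+o_P(1),\qquad l\le\sigma\wedge n_\ell,
$$

with a remainder that does not depend on $l$. The discrete Gronwall inequality yields, for $n\ge4$,

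$$
\tilde y_{\sigma\wedge n_\ell}\le(1-n^{-1/2})^{-n_\ell}\{\Xi+o_P(1)\}\le e^{2\ell}\{\Xi+o_P(1)\}.
$$

On $\{\sigma\le n_\ell\}$ the left side exceeds $M$. Markov's inequality proves (14). It follows that $\tilde y_{n_\ell}=O_P(1)$, and with (13) this proves part 1.

*Part 2.* Put $S_k=S(D^{(k)})$ and $\Delta_k=S_{k+1}-S_k$. By (12) and Assumption 2(b),

$$
E\sum_{k<\sigma\wedge n_\ell}\Big|E(\Delta_k\mid\mathcal F_k)-\frac\tau n\Big|=o(n^{-1/2}),\qquad
E\sum_{k<\sigma\wedge n_\ell}\Delta_k^2=o(n^{-1}).
$$

Apply Doob's inequality to the stopped martingale with increments $\Delta_k-E(\Delta_k\mid\mathcal F_k)$. This gives

$$
\max_{k\le\sigma\wedge n_\ell}|S_k-S_0-k\tau/n|=o_P(n^{-1/2}).
$$

By (12) and Assumption 2(a), both $\sum_{k\le\sigma\wedge n_\ell}|T_k-S_k|$ and $n_\ell|T_0-S_0|$ are $o_P(1)$. Summing over $k$ and using (13),

$$
\max_{l\le\sigma\wedge n_\ell}\Big|y_l-lT_0-\frac{\tau l^2}{2n}\Big|=o_P(1). \tag{15}
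$$

Hence

$$
\Pr(\sigma\le n_\ell)\le\Pr\{\ell\sqrt n|T_0|+\tau\ell^2/2+1>M\}+o(1),
$$

and tightness of $\sqrt nT_0$ proves (14). Finally, (12) with $G=|\bar a-E\bar a|$ shows that $n^{-1/2}\sum_{l\le\sigma\wedge n_\ell}|\rho_l-1|=o_P(1)$. Together with (13)–(15), this proves (10). ∎

### A.4 The large-sample theorems

*Proof of Theorem 4.* Choose $\ell$ with $L\le n_\ell$. Proposition A(1) and (9) give $F(\theta_0)=F^*+o_P(1)$. Since $F^*$ is uniform, the coverage converges to $1-\alpha$. The bound on $\log q_l$ gives $p_{\max}=O_P(1/L)$, and (8) then gives $\varrho=O_P(n^{-1/2})$. ∎

*Proof of Theorem 5.* By a diagonal argument, (10) holds with $\ell$ replaced by some sequence $\ell_n\to\infty$. Put $\theta(t)=\hat\theta e^{t/\sqrt n}$. Since $\log\{\theta(t)/\theta_0\}=T_0+t/\sqrt n$, we have, uniformly over the path,

$$
\frac{p_{\theta(t)}(J+l)}{p_{\theta(t)}(J)}=\rho_l\exp\Big\{\frac{tl}{\sqrt n}-\frac{\tau l^2}{2n}+o_P(1)\Big\}. \tag{16}
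$$

As $J$ is uniform, $\min(J,L-J)/\sqrt n\to\infty$ in probability. Sum (16) over all $l$, and separately over $l<0$, and divide by $\sqrt n$. For fixed $t$ the Gaussian factor is bounded, so (10) allows us to replace $\rho_l$ by one. What remains are Riemann sums for $\int e^{tx-\tau x^2/2}dx$ over $\mathbb R$ and over $(-\infty,0)$. Thus, in probability,

$$
\sqrt n\,p_{\theta(t)}(J)\to\sqrt{\frac\tau{2\pi}}\;e^{-t^2/(2\tau)},\qquad F(\theta(t))\to\Phi(-t/\sqrt\tau). \tag{17}
$$

The second convergence is uniform in $t$, by monotonicity. The end points of $\mathcal C$ therefore correspond to $t=\pm z\sqrt\tau+o_P(1)$, which is part 2.

Taking $t=-\sqrt nT_0$ gives $F(\theta_0)=\Phi(\sqrt nT_0/\sqrt\tau)+o_P(1)$. By (9) and (10), $F(\theta_0)$ is asymptotically uniform. Hence $\sqrt nT_0$ converges in distribution to $\mathcal N(0,\tau)$, and the delta method gives part 1.

For part 3, the function $t\mapsto\sqrt n\,p_{\theta(t)}(J)$ is log-concave. Every subsequence has a further subsequence along which, almost surely, $\hat\theta\to\theta_0$ and (17) holds at all rational $t$. Along it, concavity gives locally uniform convergence, and eventually a bound of the form $Ce^{-|t|}$ on all of $\mathbb R$.

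The posterior density of $t$ is proportional to $\sqrt n\,p_{\theta(t)}(J)\,\theta(t)\pi(\theta(t))$. By dominated convergence it converges in $L^1$ to the $\mathcal N(0,\tau)$ density. The map $t\mapsto\sqrt n\{\theta(t)-\hat\theta\}$ and its derivative converge locally uniformly to $\theta_0t$ and $\theta_0$. A change of variables and Scheffé's lemma complete the proof. ∎

### A.5 Verification of Assumption 2

Because $\bar a$ and $\bar b$ lie in $[c,1]$, Taylor's theorem gives, for any $\kappa\in[c,1]$,

$$
\Big|T-\frac{\bar m}{\theta_0\kappa}\Big|\le C\{\bar m^2+|\bar m|\,|\bar a-\kappa|\}. \tag{18}
$$

*Proof of Proposition 2(1).* Let $\bar m_0=n^{-1}\sum_im_0(o_i)$ and $S=\bar m_0/(\theta_0\kappa)$. For each fold, condition on the other folds and compute the mean and variance. This shows that $\sqrt nE|\bar m-\bar m_0|\to0$, and that $\bar a\to\kappa$ and $\bar b\to\theta_0\kappa$ in $L^2$. By (18) and boundedness,

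$$
|T-S|\le C\{|\bar m-\bar m_0|+\bar m_0^2+|\bar m_0|\,|\bar a-\kappa|\}.
$$

Since $E\bar m_0^2=O(1/n)$, Assumption 2(a) follows.

We have $|\Delta^\pm|\le C/n$, which gives the second condition in (b). For the first,

$$
\begin{aligned}
\theta_0\kappa\,nE(\Delta^+\mid D)&=\frac1{n\bar a}\sum_ia_i(o_i)\Big\{\frac{P(b_im_0)}{Pb_i}-m_0(o_i)\Big\},\\
\theta_0\kappa\,nE(\Delta^-\mid D)&=\frac1{n\bar b}\sum_ib_i(o_i)\Big\{\frac{P(a_im_0)}{Pa_i}-m_0(o_i)\Big\}.
\end{aligned}
$$

Given the other folds, the summands from one fold are independent and bounded. Their conditional means in the two lines are

$$
\theta_i^{-1}P(b_im_0)-P(a_im_0)\qquad\text{and}\qquad\theta_iP(a_im_0)-P(b_im_0).
$$

Up to $O(|\log(\theta_i/\theta_0)|)$, these equal $P(m_im_0)/\theta_0$ and $-P(m_im_0)$. Since $P(m_im_0)\to Pm_0^2$, the two right sides converge in probability to $\pm Pm_0^2/(\theta_0\kappa)$. They are bounded, so they converge in $L^1$. Thus $\tau=Pm_0^2/(\theta_0\kappa)^2$. ∎

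*Proof of Proposition 2(2).* In this proof put $\kappa=E\bar a$ and $S=\bar m/(\theta_0\kappa)$. We use the Efron–Stein inequality (Steele, 1986):

$$
\mathrm{Var}\,G\le\frac12\sum_jE\{G(D)-G(D^{[j]})\}^2,
$$

where $D^{[j]}$ is $D$ with entry $j$ replaced by an independent copy.

Let $B$ be two plus the largest number of entries of $D$ in one stratum. Some stratum contains at least $k$ entries with probability at most $nC^{k-1}/(k-1)!$. Hence $EB^4=O(\log^4n)$.

Each of $\bar a$, $\bar b$ and $S$ is a sum over strata of functions of the entries in that stratum. Replacing one entry changes each by $O(B/n)$. Therefore $\mathrm{Var}(\bar a)$ and $\mathrm{Var}(\bar b)$ tend to zero, and $n^{3/2}E(\Delta^\pm)^2\to0$. Since $E\bar m^2=O(1/n)$, (18) gives Assumption 2(a).

Let $D^{i\to o}$ be $D$ with entry $i$ replaced by $o$, and put

$$
\Gamma^+(D)=\bar a\,nE(\Delta^+\mid D)=\frac1n\sum_i\int\frac{a_i(o_i)b_i(o)}{Pb_i}\;n\{S(D^{i\to o})-S(D)\}\,P(do).
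$$

The integrand is $O(B)$. Now replace entry $j$, which affects at most two strata. Suppose that $i\ne j$ and that neither $o_i$ nor $o$ lies in these strata. Then the only part of the integrand that changes is $Pb_i$, and it changes by $O(1/n)$. The remaining pairs $(i,o)$ have mass $O(B/n)$ under the product of the uniform law and $P$. Hence $\Gamma^+$ changes by $O(B^2/n)$, and $\mathrm{Var}\,\Gamma^+=O(\log^4n/n)$. The same bound holds for $\Gamma^-=\bar b\,nE(\Delta^-\mid D)$.

It remains to find the means. Let $D^\pm$ be the result of one up or down move from $D$. Identity (3) gives

$$
\theta_0E[\bar a(D)S(D^+)]=E[\bar bS],\qquad E[\bar b(D)S(D^-)]=\theta_0E[\bar aS].
$$

Consequently

$$
E\Gamma^+=\frac{nE[\bar mS]}{\theta_0}=\kappa\,\frac{nv^2}{\theta_0^2},\qquad
E\Gamma^-=-nE[\bar mS]=-\theta_0\kappa\,\frac{nv^2}{\theta_0^2}.
$$

The variables $\bar a$ and $\bar b$ are at least $c$ and concentrate at $\kappa$ and $\theta_0\kappa$. Dividing by them gives Assumption 2(b) with $\tau=\lim nv^2/\theta_0^2$. ∎

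## Appendix B Long paths: reporting the posterior

The sequence $\ell_n$ in Theorem 5 depends on the problem. The reason is that a long path reaches samples that are very unlikely under $P^n$, where the assumptions say nothing about the learner. The following modification removes the need to know $\ell_n$.

Let $L+1$ be a power of two. Put $\Lambda_j=\log(R_1\cdots R_j)$ and $\delta=1+\log(1/c)$. Call a dyadic block of $\{0,\dots,L\}$ *regular* if, on that block, $\Lambda$ is uniformly within $\delta$ of a convex function. Singletons are regular.

**Algorithm 2.** *Conditioning on a regular block.*

1. Generate the path as before.
2. Find the largest regular dyadic block $\mathcal B$ that contains $J$.
3. Restrict both sums in (4) to $\mathcal B$, and report the resulting interval and posterior.

**Proposition 4.** *For Algorithm 2, Theorem 2 holds conditionally on $(\mathcal D,\mathcal B)$, for $j\in\mathcal B$. The conclusions of Theorem 5 hold whenever $L/\sqrt n\to\infty$.*

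*Proof.* Dyadic blocks are nested or disjoint. The maximal regular blocks therefore form a partition determined by $\mathcal D$. Conditioning on $\mathcal B$ restricts the law (5) to one member of this partition, and the proof of Theorem 2 is otherwise unchanged.

Part 1 of Theorem 5 does not involve $L$. Parts 2 and 3 were deduced from (17) and log-concavity, so it is enough to prove (17).

Fix $\ell$. By (10), on the range $|j-J|\le n_\ell$ the function $\Lambda$ is within $\log(1/c)+o_P(1)$ of a convex quadratic. The dyadic block that contains $J$ and has length in $(n_\ell/2,n_\ell]$ is therefore regular with probability tending to one. The position of $J$ in that block is uniform, and $\ell$ is arbitrary. Hence the distances from $J$ to the two ends of $\mathcal B$, divided by $\sqrt n$, tend to infinity in probability.

Fix $t$, and let $\phi(l)$ be the logarithm of the left side of (16). Then $\phi(0)=0$, and on $\mathcal B-J$ the function $\phi$ is within $\delta$ of a concave function. For all sufficiently large fixed $\ell$, (10) gives $\phi(\pm n_\ell)+2\delta\le-\ell$ with probability tending to one. On that event, concavity gives

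$$
\phi(l)\le2\delta+\frac{|l|}{n_\ell}\{\phi(\pm n_\ell)+2\delta\}\le2\delta-\frac{|l|}{\sqrt n},\qquad l\in\mathcal B-J,\quad|l|\ge n_\ell,
$$

where the sign is that of $l$. These indices contribute at most $2e^{2\delta-\ell}+o(1)$ to $n^{-1/2}\sum_le^{\phi(l)}$. On $|l|\le n_\ell$, the Riemann sum argument of Appendix A.4 applies. Letting $n\to\infty$ and then $\ell\to\infty$ proves (17). ∎

For example, let $L+1$ be the first power of two above $\sqrt N\log N$, and choose the reserve as in Algorithm 1, so that $n/N\to1$. For a globally orthogonal score, this fully specified procedure has coverage between $1-\alpha$ and $1-\alpha+e^{-L/4}$ for every distribution and every learner. Under Assumptions 1 and 2 it is asymptotically the Wald interval with the true variance.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

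Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Crooks, G. E. (1998). Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *J. Stat. Phys.* 90, 1481–1487.

Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Goldstein, L. and Rinott, Y. (1996). Multivariate normal approximations by Stein's method and size bias couplings. *J. Appl. Probab.* 33, 1–17.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* 90, 319–326.

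Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Neal, R. M. (1994). An improved acceptance procedure for the hybrid Monte Carlo algorithm. *J. Comput. Phys.* 111, 194–203.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9, 130–134.

Sabbagh, M. and Stephens, D. A. (2026). Bootstrap validity in Bayesian semi-parametric models. arXiv:2608.06670.

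Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* 92, 31–46.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753–758.

Wu, M., Miles, C. H. and Antonelli, J. (2026). Accounting for nuisance parameter uncertainty in two-stage, doubly robust, and double machine learning estimation. arXiv:2612.39181.
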